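\documentclass{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newtheorem*{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof of the deterministic phase diagram of Hamilton's random
group model with biparental reproduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fontanari and Santos found that strong altruism can spread in Hamilton's model
of randomly formed groups if every offspring has two distinct parents. We give a
short proof of their phase diagram in its original setting of infinitely many
groups of haploid, monoecious individuals. The ban on self-mating adds a single
term to the asexual recurrence. This term is proportional to the probability
that a given cooperator and a given defector would choose each other as mates.
For groups of three or more, that probability increases with the frequency of
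cooperators, so there is at most one coexistence fixed point, and it is
unstable. The two extreme values of the probability give both phase boundaries
in closed form. The argument covers every cost $0<c\le1$, every amplification
factor $r>1$ and every initial frequency. In particular, rare cooperators take
over groups of size $n\ge3$ when $c<1/(2n-3)$ and $r$ exceeds an explicit
threshold.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A group gains from the altruists it contains, while each altruist loses to the
selfish members of her own group. Hamilton \cite{Hamilton_1975} and Wilson
\cite{Wilson_1975} weighed these two effects in populations that are regrouped
in every generation. Hamilton's verdict on strong altruism, in which the actor
receives no share of the benefit she produces, was negative: if groups are drawn
at random and reproduction is asexual, the altruists die out. Known ways around
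this verdict include groups that last several generations \cite{Fletcher_2004}
and genetic hitchhiking \cite{Santos_2008}.

Fontanari and Santos \cite{Fontanari_2024} discovered that it is enough to
require two distinct parents from the same group. For infinitely many groups of
size $n\ge3$ they obtained a phase diagram with three regions, in which
defectors prevail, cooperators prevail, or the winner depends on the initial
frequency. Their derivation, the only one known to us, adds the probabilities of
three kinds of mating and linearizes the resulting map at its two ends. The
stability threshold of the all-cooperators state is found explicitly for
vanishing and for maximal cost, and numerically in between. Stable coexistence
is dismissed because the two thresholds meet as the cost vanishes. That
comparison does not by itself limit the number of interior fixed points, on
which the description of the domains of attraction depends.

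Here we prove the whole diagram from one identity and one monotonicity property.
We compute only the \emph{difference} between biparental and asexual
reproduction. It factorizes into two mate-choice probabilities, and each of them
visibly increases with the number of cooperators in the group. No linearization,
limiting case or numerical evaluation is needed to find the fate of an orbit.
The model, the phase diagram and the invasion threshold are due to
\cite{Fontanari_2024}. Reading the dynamics off the monotone coefficients of a
binomial average is a standard device for multi-player games, used by Motro
\cite{Motro_1991} and developed systematically by Pe\~na, Lehmann and N\"oldeke
\cite{Pena_2014}. Our contribution is the factorization that makes this device
applicable. No result of these papers is assumed below.

Section \ref{sec:mod} defines the model. Section \ref{sec:det} proves the phase
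diagram and then recovers two further statements of \cite{Fontanari_2024} about
the bistable region. Section \ref{sec:disc} interprets the proof.

\section{Model}\label{sec:mod}

We use the model and notation of \cite{Fontanari_2024}. Haploid, monoecious
individuals live in groups of size $n\ge2$. A cooperator pays a cost
$0<c\le1$ and provides a benefit $rc$, with $r>1$, which her $n-1$ companions
share equally. A defector pays and provides nothing. In a group with $i$
cooperators the fitnesses of the two types are
\begin{equation}\label{fit}
f_c(i)=1-c+(i-1)\frac{rc}{n-1},\qquad f_d(i)=1+i\frac{rc}{n-1}.
\end{equation}
The advantage of a defector,
\begin{equation}\label{delta}
\delta=f_d(i)-f_c(i)=\frac{c(r+n-1)}{n-1},
\end{equation}
does not depend on $i$. The mean number of offspring that the group sends to a
common pool is its total fitness,
\begin{equation}
\pi(i)=if_c(i)+(n-i)f_d(i)=n+ic(r-1).
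\end{equation}
We drop the argument $i$ when no confusion can arise.

For each offspring, a first parent is drawn from the group with probability
proportional to fitness. Under asexual reproduction the offspring copies her
strategy. Under sexual reproduction a second parent is also drawn in proportion
to fitness, and the offspring copies each parent with probability $1/2$. The
second draw is from the whole group if self-mating is allowed, and from the other
$n-1$ members if reproduction is biparental. In the biparental case with $n=2$,
the second parent is the remaining member even if her fitness is zero, as in
\cite{Fontanari_2024}. The groups of the next generation are sampled at random
from the pool.

\section{Deterministic limit}\label{sec:det}

Let $q$ be the frequency of cooperators in the pool. With infinitely many
groups, $i$ has the binomial distribution with parameters $n$ and $q$, and we
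write $\langle\cdot\rangle$ for the corresponding average. If $Q_c(i)$ is the
probability that an offspring of a group with $i$ cooperators is a cooperator,
the dynamics is $q_{t+1}=F_n(q_t)$, where
\begin{equation}\label{map}
F_n(q)=\frac{\langle\pi Q_c\rangle}{n\,w(q)},\qquad
w(q)=\frac{\langle\pi\rangle}{n}=1+c(r-1)q .
\end{equation}
The map $F_n$ is smooth, sends $[0,1]$ into itself, and fixes $0$ and $1$.

\subsection{Asexual reproduction and self-mating}

In both modes every parent is a cooperator with probability $if_c/\pi$, so
$\pi Q_c=if_c$. From $\langle i\rangle=nq$ and
$\langle i(i-1)\rangle=n(n-1)q^2$ we get
\begin{equation}\label{asex}
\frac{\langle if_c\rangle}{n}=q(1-c+rcq)=q\,w(q)-cq(1-q).
\end{equation}
Hence $F_n(q)<q$ for $0<q<1$, and every orbit with $q_0<1$ tends to $0$. This is
Hamilton's result.

\subsection{Biparental sexual reproduction}

Single out one cooperator and one defector in a group with $1\le i\le n-1$. Let
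$u_i$ be the probability that this cooperator is the second parent, given that
this defector is the first. Let $v_i$ be the same probability with the roles
exchanged. For $n=2$ we have $u_1=v_1=1$, and for $n\ge3$
\begin{equation}
u_i=\frac{f_c}{\pi-f_d},\qquad v_i=\frac{f_d}{\pi-f_c}.
\end{equation}
The product $h_i=u_iv_i$ is the probability that the two would pick each other
in independent choices of a mate. For all $n\ge2$ we have $f_c=u_i(\pi-f_d)$ and
$f_d=v_i(\pi-f_c)$, and therefore
\begin{equation}\label{key}
f_du_i-f_cv_i=u_iv_i\left[(\pi-f_c)-(\pi-f_d)\right]=\delta h_i .
\end{equation}

An offspring that always copied its first parent would be produced as in the
asexual mode. Copying the second parent, which happens half of the time, matters
only in mixed matings. It gains a cooperator if the defector was drawn first and
loses one if the cooperator was drawn first. For each of the $i(n-i)$ mixed
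pairs, these two orders have probabilities $f_du_i/\pi$ and $f_cv_i/\pi$. Thus
Eq.\ (\ref{key}) gives
\begin{equation}\label{Q}
\pi Q_c=if_c+\frac{\delta}{2}\,i(n-i)\,h_i ,
\end{equation}
where the last term is absent for $i=0$ and $i=n$. We average this equation,
using Eqs.\ (\ref{delta}) and (\ref{asex}) together with
$i(n-i)\binom{n}{i}=n(n-1)\binom{n-2}{i-1}$. The result is
\begin{equation}\label{main}
F_n(q)-q=\frac{c\,q(1-q)}{w(q)}\,g(q),\qquad
g(q)=\frac{r+n-1}{2}\,H(q)-1,
\end{equation}
where
\begin{equation}\label{H}
H(q)=\sum_{k=0}^{n-2}\binom{n-2}{k}q^k(1-q)^{n-2-k}\,h_{k+1}
\end{equation}
is the mean of $h_i$ when the other $n-2$ members are drawn at random.

For $n=2$ we have $H=1$ and $g=(r-1)/2>0$, so every orbit with $q_0>0$ tends to
$1$. From now on $n\ge3$.

The sum $\pi-f_d$ consists of $n-1$ fitnesses, of which $n-1-i$ equal
$f_c+\delta$ and the rest equal $f_c$. Likewise, $\pi-f_c$ consists of $n-1$
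fitnesses, of which $i-1$ equal $f_d-\delta$ and the rest equal $f_d$. Hence
\begin{equation}\label{uv}
\frac{1}{u_i}=n-1+\delta\,\frac{n-1-i}{f_c(i)},\qquad
\frac{1}{v_i}=n-1-\delta\,\frac{i-1}{f_d(i)},
\end{equation}
with $u_1=0$ when $c=1$. By Eq.\ (\ref{fit}), the first fraction strictly
decreases with $i$ and the second strictly increases. So $u_i\ge0$ and $v_i>0$
both strictly increase, and so does $h_i$. Consequently
\begin{equation}\label{mono}
H'(q)=(n-2)\sum_{k=0}^{n-3}\binom{n-3}{k}q^k(1-q)^{n-3-k}\,(h_{k+2}-h_{k+1})>0 .
\end{equation}
Thus $g$ is strictly increasing on $[0,1]$, and it remains only to find its sign
at the two ends.

At $q=0$, Eq.\ (\ref{uv}) with $f_c(1)=1-c$ gives
\begin{equation}
H(0)=h_1=\frac{1-c}{(n-1)^2(1-c)+(n-2)c(r+n-1)} .
\end{equation}
Put $r_0=(n-1)(2n-3)$, so that $r+n-1-2(n-1)^2=r-r_0$. Then $g(0)$ has the sign
of
\begin{multline}\label{sign0}
(1-c)(r-r_0)-2(n-2)c(r+n-1)\\
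=\left[1-(2n-3)c\right]r-(n-1)(2n-3-c).
\end{multline}
This is the sign of $r-r_s$, where
\begin{equation}\label{rs}
r_s=(n-1)\frac{2n-3-c}{1-(2n-3)c}\quad\text{if } c<\frac{1}{2n-3},
\qquad r_s=\infty\quad\text{otherwise}.
\end{equation}

At $q=1$, Eq.\ (\ref{uv}) with $f_d(n-1)=1+rc$ gives
\begin{equation}
H(1)=h_{n-1}=\frac{1+rc}{(n-1)^2(1+rc)-(n-2)c(r+n-1)} ,
\end{equation}
whose denominator is positive because $h_{n-1}>0$. So $g(1)$ has the sign of
\begin{multline}\label{sign1}
(1+rc)(r-r_0)+2(n-2)c(r+n-1)\\
=cr^2+\left[1-(2n^2-7n+7)c\right]r-(n-1)\left[2n-3-2(n-2)c\right].
\end{multline}
The constant term of this quadratic is negative, so it has exactly one positive
root $r_a$, and $g(1)$ has the sign of $r-r_a$. At $r=r_0$, expression
(\ref{sign0}) is negative and expression (\ref{sign1}) is positive. Hence
$r_a<r_0<r_s$.

We can now state the phase diagram, keeping the labels of \cite{Fontanari_2024}
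for its regions.

\begin{theorem}
Consider the recurrence (\ref{map}) with biparental reproduction, $n\ge3$,
$0<c\le1$, $r>1$ and $0<q_0<1$. Let $r_s$ be given by Eq.\ (\ref{rs}), and let
$r_a<r_s$ be the positive root of (\ref{sign1}).
\begin{description}
\item[Region D.] If $r\le r_a$, then $q_t\to0$.
\item[Region C+D.] If $r_a<r<r_s$, there is exactly one fixed point $q^*$ in
$(0,1)$, and it is unstable. Then $q_t\to0$ if $q_0<q^*$, and $q_t\to1$ if
$q_0>q^*$.
\item[Region C.] If $r\ge r_s$, which is possible only for $c<1/(2n-3)$, then
$q_t\to1$.
\end{description}
In particular, stable coexistence never occurs. Moreover, $|F_n'(0)|<1$ if and
only if $r<r_s$, and $|F_n'(1)|<1$ if and only if $r>r_a$.
\end{theorem}

\begin{proof}
Since $g$ is strictly increasing, its signs at the ends show that it is negative
on $(0,1)$ in region D, positive on $(0,1)$ in region C, and has a single zero
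$q^*\in(0,1)$ in region C+D. If $g(q_0)>0$, then $g>0$ on $[q_0,1]$. By Eq.\
(\ref{main}) the orbit is then nondecreasing, so it converges to a fixed point
in $[q_0,1]$, which can only be $1$. In the same way, $g(q_0)<0$ implies
$q_t\to0$. This proves the three cases.

Finally, Eq.\ (\ref{main}) gives $F_n'(0)=1+cg(0)$ and $F_n'(1)=1-cg(1)/w(1)$.
Both are nonnegative, because $F_n$ maps $[0,1]$ into itself and fixes its ends.
The last assertion follows.
\end{proof}

Equation (\ref{rs}) is the invasion threshold of \cite{Fontanari_2024}, and the
quadratic (\ref{sign1}) contains both of their explicit results for $r_a$. As
$c\to0$, the thresholds $r_a$ and $r_s$ both tend to $r_0$. At $c=1$, the
equation for $r_a$ becomes $r_a^2-(2n^2-7n+6)r_a-(n-1)=0$.

\subsection{Dependence on the amplification factor}

Two further statements of \cite{Fontanari_2024} describe how the domains of
attraction change with $r$. They are not needed for the theorem, but they follow
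from the same formulas. We keep $n\ge3$ fixed.

The first is that, for given $0<c\le1$ and $0<q_0<1$, there is a threshold $r_c$
such that $q_t\to0$ for $r<r_c$ and $q_t\to1$ for $r>r_c$. For $r\le n-1$ we
have $g(q_0)<g(1)\le0$, since $h_{n-1}=v_{n-1}/(n-1)\le1/(n-1)$. As
$r\to\infty$ we have $g(q_0)\to\infty$, since
$H(q_0)\ge q_0^{n-2}h_{n-1}\ge q_0^{n-2}/(n-1)^2$. So it suffices to show that
$g(q_0)$ strictly increases with $r$ for $r\ge n-1$. By Eqs.\ (\ref{delta}) and
(\ref{main}), this holds if every nonzero $\delta h_i$ strictly increases.
Multiplying the two expressions (\ref{uv}) and using
$\delta/(f_cf_d)=1/f_c-1/f_d$, we find
\begin{equation}
\frac{1}{\delta h_i}=\frac{(n-1)^2}{\delta}+\frac{(n-i)(n-i-1)}{f_c}
-\frac{i(i-1)}{f_d}.
\end{equation}
Put $b=rc/(n-1)\ge c$, so that $\delta=b+c\le2b$ and $f_d=1+ib>ib$. The middle
term does not increase with $b$. Hence the derivative of the right-hand side
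with respect to $b$ is at most
\begin{equation}
-\frac{(n-1)^2}{\delta^2}+\frac{i^2(i-1)}{f_d^2}
<-\frac{(n-1)^2}{4b^2}+\frac{n-2}{b^2}=-\frac{(n-3)^2}{4b^2}\le0,
\end{equation}
as required. For example, when $n=3$, $c=1$ and $q_0=1/2$, the condition
$g(q_0)=0$ reads $r_c^2-9r_c-6=0$. Its positive root $r_c\approx9.62$ is the
value reported in \cite{Fontanari_2024}.

The second statement concerns the maximal cost $c=1$, for which $r_s=\infty$ and
$h_1=0$. Let $r\to\infty$. Then $q^*\to0$, because $g(q)\to\infty$ for every
fixed $q>0$. Equation (\ref{uv}) gives $1/u_2\to2n-4$ and $1/v_2\to n-3/2$, so
$(n-2)h_2\to1/(2n-3)$. Since $0\le h_i\le1$, we have $H(q)=(n-2)h_2\,q+O(q^2)$
uniformly in $r$. The fixed point condition $H(q^*)=2/(r+n-1)$ therefore yields
\begin{equation}
q^*\sim\frac{4n-6}{r}.
\end{equation}

\section{Discussion}\label{sec:disc}

In the deterministic limit, the outcome of biparental reproduction is decided by
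one inequality: cooperators at frequency $0<q<1$ increase if and only if
\begin{equation}
(r+n-1)\,H(q)>2 .
\end{equation}
When the cost tends to zero at fixed $r$, mates are chosen almost uniformly and
$H$ tends to $1/(n-1)^2$. This explains the threshold $r_0=(n-1)(2n-3)$, and why
the required amplification grows as $2n^2$. At positive cost and $n\ge3$, mutual
choice is less likely than $1/(n-1)^2$ among defectors and more likely among
cooperators. The single threshold $r_0$ then splits into $r_a<r_s$, with
bistability in between.

The extra term in Eq.\ (\ref{Q}) also has a plain origin. Weighted sampling
without replacement is known to make inclusion probabilities more uniform than
the weights \cite{Yu_2012}. Drawing two distinct parents therefore returns some
reproduction to the less fit type, while the output of the group still reflects
all the benefits. Equation (\ref{key}) measures this transfer exactly.

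Our proof concerns infinitely many groups of monoecious individuals. Finite
populations and separate sexes were studied by simulation in
\cite{Fontanari_2024}, and we make no claim about them here.

\end{document}
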